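# STRONG MONOTONICITY AND EXACT SOLVABILITY OF BICRITERIA VECTOR EQUILIBRIA IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector-valued bifunction is strongly monotone in the sense of Bednarczuk if each pair of points satisfies the strong monotonicity inequality for at least one criterion, which may depend on the pair. We prove that weak bicriteria equilibrium problems with this property have solutions on closed convex subsets of Hilbert spaces. The bifunction is assumed continuous, and convex and locally Lipschitz in the second variable, with Lipschitz constants of at most linear growth. Both exponents are optimal. Solutions may fail to exist for any modulus of monotonicity $o(t^2)$, even for Lipschitz operators on bounded sets, and for any order of growth greater than one.

## Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$. Let $Y$ be a normed space ordered by a closed convex pointed cone $\mathcal K$ with nonempty interior. For $F:C\times C\to Y$ with $F(x,x)=0$ we consider the *weak vector equilibrium problem*

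- $(WVEP)$: find $x\in C$ such that $F(x,y)\notin-\operatorname{int}\mathcal K$ for all $y\in C$.

If $F(x,y)=\langle f(x),y-x\rangle$ with $f:C\to L(X,Y)$, this is the *vector variational inequality* $(VVI)$.

Bednarczuk [2] defines two quadratic conditions on $F$. The first, strong pseudomonotonicity, is the basis of her Hölder stability theorems. The second, *strong monotonicity*, requires that for some $\alpha>0$

$$F(x,y)+F(y,x)\notin\alpha\|x-y\|^2B_Y+\operatorname{int}\mathcal K\qquad\text{for distinct }x,y\in C, \tag{1}$$

where $B_Y$ is the unit ball of $Y$. No theorem in [2] uses it. We ask whether (1) guarantees a solution, as it does for continuous scalar variational inequalities [6, 11].

When $C$ is norm compact, monotonicity is not needed for existence. Otherwise the usual route is Minty's argument. It is available for pseudomonotone and, with modifications, quasimonotone bifunctions [3, 10], and whenever a fixed scalarization is monotone. Condition (1) implies none of these properties (Example 1.1). We know of no earlier theorem deriving existence from (1) in infinite dimensions.

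We answer the question for $\dim Y=2$.

- Solutions exist if $F$ is continuous and strongly monotone, and $F(x,\cdot)$ is convex with Lipschitz constant $O(1+\|x\|)$ on the unit ball about $x$ (Theorem 3.1).
- The term $\alpha\|x-y\|^2$ in (1) cannot be replaced by any term $o(\|x-y\|^2)$, even for a Lipschitz $(VVI)$ on a bounded set (Theorem 4.3).
- Linear growth cannot be replaced by growth of any order $\gamma>1$ (Theorem 4.4).

Neither threshold occurs for a single continuous operator. There, monotonicity suffices on bounded sets, and strong monotonicity suffices without a growth condition. Problems with more than two criteria are not treated here.

In Section 1 we compare the monotonicity concepts. Section 2 contains the main tool, an intermediate value theorem for the diagonal of a separately continuous function. In Section 3 we apply it to $(WVEP)$. Section 4 treats $(VVI)$, a fixed point theorem for pairs of mappings, and the two counterexamples.

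## 1. Monotonicity concepts for two criteria

If $\dim Y=2$, a change of basis and an equivalent renorming give $Y=\mathbb R^2$ with the maximum norm and $\mathcal K=\mathbb R^2_+$. We work in this setting. For $F=(F_1,F_2)$, condition (1) reads

$$\min_{i=1,2}\,[F_i(x,y)+F_i(y,x)]\le-\alpha\|x-y\|^2\qquad\text{for }x,y\in C. \tag{2}$$

For a pair $(a_1,a_2)$ of numbers, vectors or functions and $\lambda\in[0,1]$, we write $a^\lambda=\lambda a_1+(1-\lambda)a_2$. If both $F_i(x,\cdot)$ are convex, separating $F(x,C)+\mathcal K$ from $-\operatorname{int}\mathcal K$ shows that

$$x\text{ solves }(WVEP)\iff F^\lambda(x,\cdot)\ge0\text{ on }C\text{ for some }\lambda\in[0,1]. \tag{3}$$

In [2], $F$ is called *pseudomonotone* if $F(x,y)\not<0$ implies $F(y,x)\not>0$, and *quasimonotone* if $F(x,y)>0$ implies $F(y,x)\le0$. It is remarked there that monotonicity, defined by $F(x,y)+F(y,x)\not>0$, implies pseudomonotonicity. This is true for one criterion but not for two.

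**Example 1.1.** Let $C=[0,3]$ and $F_i(x,y)=f_i(x)(y-x)$. Here $f_1$ and $f_2$ interpolate linearly the values $-10,-9,1,-3$ and $11,-1,1,2$, respectively, at the nodes $0,1,2,3$.

The slopes of $f_1$ on $[0,2]$ and of $f_2$ on $[1,3]$ are at least $1$. Also $f_1(y)-f_1(x)\ge6$ for $x\le1$ and $y\ge2$. Hence (2) holds with $\alpha=1$.

Since $F(0,1)=(-10,11)$ and $F(1,0)=(9,1)$, the bifunction is neither pseudomonotone nor quasimonotone. No $F^\lambda$ is quasimonotone either: $f^\lambda(0)>0>f^\lambda(1)$ for $\lambda\le\frac12$, and $f^\lambda(2)>0>f^\lambda(3)$ for $\lambda\ge\frac12$.

## 2. Separately continuous functions on continua

A *continuum* is a nonempty compact connected metrizable space. We begin with two standard facts.

**Lemma 2.1.** *Let $A$ be a continuum and let $O\subset A$ be open.*

- ***(a):*** *If $E\supset O$ is closed in $A$ and $u:E\to\mathbb Z$ is continuous and nonconstant, then $u$ is nonconstant on $A'\cap E$ for some continuum $A'\subset A\setminus O$.*
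- ***(b):*** *If $O\ne\emptyset$, every component of $A\setminus O$ meets $\overline O$.*

*Proof.* (a) Let $E_1$ be a nonempty level set of $u$ and let $E_2=E\setminus E_1$. Suppose that no component of $A\setminus O$ meets both. By the cut wire theorem [15, Theorem 5.2], $A\setminus O$ is the union of disjoint closed sets $Z_i\supset E_i\setminus O$. Then $Z_1\cup E_1$ and $Z_2\cup E_2$ disconnect $A$.

(b) For $z\notin\overline O$, apply (a) to $E=\overline O\cup\{z\}$ and the indicator of $\{z\}$. □

Throughout this section $G$ is a continuum and $\lambda:G\to[0,1]$ is continuous. The functions $D,\tau:G\times G\to\mathbb R$ are symmetric and separately continuous. We assume that for all $z,v,w\in G$, not necessarily distinct,

- **(H1):** $0<D(z,w)\le D(z,v)+D(v,w)$;
- **(H2):** if $\tau(z,w)=0$, then $D(z,w)<|\lambda(z)-\lambda(w)|$.

In particular $\tau(z,z)\ne0$. Our aim is to prove that $\tau(z,z)$ has constant sign. Separate continuity alone does not give this: consider $2zw/(z^2+w^2)-\frac12$ on $[0,1]^2$, with value $-\frac12$ at the origin.

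Put $\chi=\operatorname{sign}\tau$ and

$$\Delta(w,z)=D(w,z)+\lambda(w)-\lambda(z).$$

We call $w$ a *predecessor* of $z$, written $w\prec z$, if $\Delta(w,z)<0$. This is a strict version of the order behind the theorems of Ekeland [9] and Caristi [7]. The function $\Delta$ satisfies the triangle inequality, so $\prec$ is transitive. It is also irreflexive and has open sections. By (H2), $\chi=\pm1$ on incomparable pairs.

A point of $K\subset G$ is *minimal in $K$* if it has no predecessor in $K$.

**Lemma 2.2.** *Let $K\subset G$.*

- ***(a):*** *Every point of $K$ is minimal in $K$ or has a predecessor which is minimal in $K$.*
- ***(b):*** *Let $U\ne\emptyset$ be open in $K$ and contain all predecessors in $K$ of its points. Then $U$ contains a nonempty set, open in $K$, of minimal points of $K$.*

*Proof.* No sequence in $G$ satisfies $\sum D(z_n,z_{n+1})<\infty$. Indeed, a cluster point $z$ would satisfy $D(z_n,z)\le\sum_{k\ge n}D(z_k,z_{k+1})$ for all $n$, and hence $D(z,z)=0$. Since $\lambda$ is bounded, there is therefore no infinite descending chain. This proves (a).

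Suppose that (b) fails. Starting from $z_0\in U$, we can choose $z_n',z_{n+1}\in U$ such that

$$D(z_n,z_n')<2D(z_n,z_n),\qquad\lambda(z_n')<\lambda(z_n)+2^{-n},\qquad z_{n+1}\prec z_n'.$$

The numbers $d_n=D(z_{n+1},z_n')$ are summable, because $d_n<\lambda(z_n)-\lambda(z_{n+1})+2^{-n}$. Since $D(z_n,z_n)\le2d_{n-1}$, we get $D(z_n,z_{n+1})\le4d_{n-1}+d_n$, a contradiction. □

For a pair $(A,B)$ of subcontinua of $G$, put

$$A^*=\{z\in A:\ z\text{ has no predecessor in }B\},\qquad B^*=\{w\in B:\ w\text{ has no predecessor in }A\}.$$

These sets are closed, and on $A^*\times B^*$ the function $\chi$ is separately continuous with values $\pm1$. A *subpair* of $(A,B)$ is a pair of continua $A'\subset A$, $B'\subset B$. Its starred sets contain $A^*\cap A'$ and $B^*\cap B'$.

**Proposition 2.3.** *For every pair $(A,B)$, all $z,z'\in A^*$ and all $w,w'\in B^*$,*

$$\chi(z,w)+\chi(z',w')=\chi(z,w')+\chi(z',w). \tag{4}$$

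*Proof.* Call a pair *bad* if (4) fails for it, and suppose that a bad pair exists. Badness need not pass to decreasing intersections. We first find a stronger property which does, and then show that no pair is minimal with that property.

*Step 1: two sets which bad pairs cannot avoid.* Let $\mathcal C(G)$ be the space of continuous real functions on $G$. Consider

$$J(z)=(\tau(z,\cdot),D(z,\cdot),\lambda(z))\in\mathcal C(G)\times\mathcal C(G)\times\mathbb R,$$

where the product carries the maximum norm and is separable. By separate continuity, preimages of closed balls under $J$ are closed. Let $\mathcal P$ be the countable family consisting of the preimages of closed balls with rational radii and centres in a fixed countable dense set, together with the sets $\{\lambda\le s\}$, $s\in\mathbb Q$.

Construct a decreasing sequence of bad pairs $(A_n,B_n)$, devoting two steps to each $P\in\mathcal P$. At the first, pass if possible to a bad subpair whose first member misses $P$. At the second, do the same for the second member. Put $A_\infty=\bigcap A_n$ and $B_\infty=\bigcap B_n$. By construction:

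$(*)$ If $P\in\mathcal P$ meets $A_\infty$, then for large $n$ it meets the first member of every bad subpair of $(A_n,B_n)$. The same holds for $B_\infty$ and second members.

Let $p$ and $q$ minimize $\lambda$ on $A_\infty$ and $B_\infty$, respectively. We claim that $\lambda(p)=\lambda(q)$. Suppose, say, that $\lambda(p)<s<s'<\lambda(q)$ with $s$ rational. For large $n$ we have $\lambda>s'$ on $B_n$, so $O=A_n\cap\{\lambda<s'\}$ lies in $A_n^*$. For suitable $w,w'\in B_n^*$, the function $\chi(\cdot,w)-\chi(\cdot,w')$ is nonconstant on $A_n^*$. Lemma 2.1(a) then gives a bad subpair $(A',B_n)$ with $A'\cap O=\emptyset$. This contradicts $(*)$ for $P=\{\lambda\le s\}$.

By the claim, (H1), (H2) and compactness, there is $\kappa>0$ such that $\Delta(\cdot,p)>\kappa$ on $A_n\cup B_n$ for large $n$, and

$$\max\{|\tau(p,w)|,\ |\lambda(p)-\lambda(w)|-D(p,w)\}>\kappa\qquad\text{for all }w\in G.$$

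Choose $P\in\mathcal P$ with $p\in P$ and $\operatorname{diam}J(P)<\kappa/2$. If $w$ is incomparable with some $p'\in P$, the second term of this maximum is less than $\kappa$, so $|\tau(p,w)|>\kappa$. Choose $Q\ni q$ in the same way.

Fix a sufficiently large $n$, rename $(A_n,B_n)$ as $(A_0,B_0)$, and put $K_0=A_0\cup B_0$. We have obtained:

- **(P1):** $\Delta(v,x)>0$ for all $v\in K_0$ and $x\in P\cup Q$.
- **(P2):** If $p'\in P$ is incomparable with $w$, then $\chi(p',w)=\chi(p,w)$. The same holds for $Q$ and $q$.
- **(P3):** Every bad subpair $(A,B)$ of $(A_0,B_0)$ satisfies $A\cap P\ne\emptyset$ and $B\cap Q\ne\emptyset$.

Call a subpair of $(A_0,B_0)$ *anchored* if it satisfies the conclusion of (P3). Define

$$c(z,w)=\chi(z,w)-\chi(p,w)-\chi(z,q)+\chi(p,q).$$

Let $(A,B)$ be anchored, with $p'\in A\cap P$ and $q'\in B\cap Q$. By (P1), the points $p,q,p',q'$ are minimal in $K_0$. By (P2), the values of $c$ on $A^*\times B^*$ are therefore unchanged if $p,q$ are replaced by $p',q'$. So on $A^*\times B^*$ the function $c$ is separately continuous and vanishes when $z\in P$ or $w\in Q$. It is identically zero there exactly when $(A,B)$ is not bad.

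*Step 2: a property preserved by intersections.* Let $Z=A_0^*$ and $W=B_0^*$ be the starred sets of $(A_0,B_0)$. Fix $z_0\in Z$ and $w_0\in W$ with $c(z_0,w_0)\ne0$. A *witness* for an anchored pair $(A,B)$ is a point $(z,w)\in A^*\times B^*$ such that

$$c(z,w)\ne0,\qquad c(z,\cdot)=c(z_0,\cdot)\ \text{ on }B\cap W,\qquad c(\cdot,w)=c(\cdot,w_0)\ \text{ on }A\cap Z. \tag{5}$$

It remains a witness for every anchored subpair containing it. Let $\mathcal F$ be the family of anchored pairs which have a witness with $z\in Z$ or $w\in W$. It contains $(A_0,B_0)$.

Let $(A^k,B^k)$ be a decreasing sequence in $\mathcal F$, with such witnesses $(z_k,w_k)$. Its intersection $(A,B)$ is an anchored pair. By symmetry and passage to a subsequence, we may assume that all $w_k\in W$, that $w_k\to w\in B\cap W$, and that $z_k\to z\in A$. No $z_k$ has a predecessor in $B$, so $z\in A^*$.

Separate continuity of $c$ for the pairs $(A_0,B)$ and $(A_0,B_0)$ gives, respectively, the second and third conditions in (5). Since $c$ is integer-valued,

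$$c(z,w)=c(z_0,w)=\lim_k c(z_0,w_k)=\lim_k c(z_k,w_k)\ne0.$$

Thus $(A,B)\in\mathcal F$. Every chain of compact subsets of $G\times G$ has a countable subchain with the same intersection. By Zorn's lemma, $\mathcal F$ has a member which is minimal under inclusion.

*Step 3: shrinking a pair.* We show that every anchored pair $(A,B)$ with a witness $(z,w)$ has

- **(I):** a subpair in $\mathcal F$, and
- **(II):** a proper anchored subpair with a witness.

Applying (II) and then (I) to a minimal member of $\mathcal F$ will give the desired contradiction.

By passing to a subpair, we may assume that no proper subcontinuum of $A$ contains $z$ and meets $P$, and no proper subcontinuum of $B$ contains $w$ and meets $Q$. Put $K=A\cup B$. Let $N$ be the interior, relative to $K$, of the set of minimal points of $K$.

We claim that $\overline N$ contains a point $m$ which is minimal in $K_0$. Otherwise, by compactness, there is a finite set $V\subset K_0$ containing a predecessor of each point of $\overline N$. The set

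$$U=\{x\in K:\ \Delta(v,x)>0\text{ for all }v\in V\}$$

is open in $K$, misses $N$, and contains $A\cap P$ by (P1). If $y\prec x$, then $\Delta(v,x)<\Delta(v,y)$. So $U$ contains the predecessors in $K$ of its points, which contradicts Lemma 2.2(b).

By symmetry, assume that $m\in\overline O$, where $O=N\cap B$. The set $O$ is nonempty and open in $B$, and $\overline O\subset B^*$.

Since $c(z,w)\ne0$, we have $w\notin Q$. Let $T$ be the union of all continua in $B\setminus Q$ which contain $w$. Lemma 2.1(b), applied to small neighbourhoods of $B\cap Q$, shows that $\overline T$ meets $Q$. Hence $\overline T=B$.

If $t\in T\cap O$, some continuum $B_1\subset B\setminus Q$ contains $w$ and $t$. By (P3) the pair $(A,B_1)$ is not bad. Therefore

$$c(x,t)=c(x,w)\qquad\text{for all }x\in A^*,$$

where $A^*$ still refers to $(A,B)$. Since $T\cap O$ is dense in $O$, this equality holds for all $t\in\overline O$. Now $A^*$ contains $z$ and $A\cap Z$. Consequently $(z,t)$ is a witness for $(A,B)$ for every $t\in\overline O$.

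Taking $t=m\in W$ proves (I). Moreover $\overline O\cap Q=\emptyset$, because $c(z,t)\ne0$ for $t\in\overline O$. Let $B'$ be a component of $B\setminus O$ which meets $Q$. By Lemma 2.1(b) it contains some $t\in\overline O$. Then $(A,B')$ is a proper anchored subpair with witness $(z,t)$, which proves (II). □

**Theorem 2.4.** *If (H1) and (H2) hold, then there is $\epsilon\in\{-1,1\}$ such that*

- ***(i):*** *$\chi(z,z)=\epsilon$ for all $z\in G$;*
- ***(ii):*** *$\chi(z,z')=\epsilon$ whenever $z$ and $z'$ are minimal points of the same subcontinuum of $G$.*

*Proof.* Let $z,z'$ be minimal in a continuum $K$. Proposition 2.3 with $A=B=K$ gives $\chi(z,z)+\chi(z',z')=2\chi(z,z')$, so these three signs coincide. Their common value $\epsilon(K)$ depends only on $K$. It remains to show that $\chi(z,z)=\epsilon(G)$ for each $z\in G$.

Consider the continua $K\ni z$ with $\epsilon(K)=\chi(z,z)$; the singleton $\{z\}$ is one. The union of a nonempty chain of them has a minimal point $y$, by Lemma 2.2(a). This point is minimal in every member of the chain containing it. It is also minimal in the closure of the union, since the predecessors of $y$ form an open set. So this closure belongs to the family, and Zorn's lemma gives a maximal member $K$.

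Suppose that $K\ne G$, and let $y$ minimize $\lambda$ on $K$. Then $\Delta(\cdot,y)>0$ on some closed neighbourhood $V\ne G$ of $K$. By Lemma 2.1(b), the component $K'$ of $V$ containing $K$ is strictly larger than $K$. The point $y$ is minimal in both sets, so $\epsilon(K')=\epsilon(K)$. This contradicts maximality. □

## 3. Application to solvability of $(WVEP)$

We use Browder's continuation theorem [5] (see also [16]): if $\Pi$ is a convex polytope and $\Phi:[0,1]\times\Pi\to\Pi$ is continuous, then $\{(\lambda,x):\Phi(\lambda,x)=x\}$ contains a continuum meeting both $\{\lambda=0\}$ and $\{\lambda=1\}$.

When passing to the limit in finite-dimensional problems, we record norms and inner products along with weak limits. This device is modelled on the types of Krivine and Maurey [13].

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a Hilbert space $X$, and let $F:C\times C\to\mathbb R^2$ satisfy $F(x,x)=0$. If*

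- ***(i):*** *$F$ is continuous and each $F_i(x,\cdot)$ is convex,*
- ***(ii):*** *there is $M>0$ such that each $F_i(x,\cdot)$ is Lipschitz with constant $M(1+\|x\|)$ on $\{y\in C:\|y-x\|\le1\}$,*
- ***(iii):*** *$F$ is strongly monotone, i.e., (2) holds,*

*then $(WVEP)$ has a solution.*

*Proof.* Suppose that there is no solution. After a translation, which only changes $M$, we have $0\in C$.

*Step 1: reduction to separable spaces.* By iteration we find a countable set $\Sigma\subset C$ which contains $0$, is closed under rational convex combinations, and has the following property. If $x\in\Sigma$, $r>0$ is rational, and some $y\in C$ satisfies $F(\cdot,y)<0$ on $C\cap B(x,r)$, then some $y\in\Sigma$ does so too.

By continuity, the problem restricted to $\overline\Sigma$ has no solution. So we may assume that $X$ is separable.

Put

$$R_0=2M/\alpha,\qquad L=5M/\alpha,\qquad r_1=e^L(1+R_0).$$

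Choose $R$ so large that $r_2=e^{-L}(1+R)-1$ satisfies $r_2\ge r_1$ and

$$\alpha t^2/2>6Mr_1(1+t)\qquad\text{for }t\ge r_2. \tag{6}$$

Let $C'=\{x\in C:\|x\|\le2R\}$. Let $C_1\subset C_2\subset\cdots\subset C'$ be polytopes whose union is dense in $C'$.

*Step 2: a continuum of generalized solutions.* Apply Browder's theorem to

$$\Phi(\lambda,x)=\operatorname*{argmin}_{y\in C_k}\,[F^\lambda(x,y)+\|y-x\|^2].$$

We obtain a continuum $\Gamma_k\subset[0,1]\times C_k$ joining $\lambda=0$ to $\lambda=1$. By convexity, $F^\lambda(x,\cdot)\ge0$ on $C_k$ for every $(\lambda,x)\in\Gamma_k$.

For each such $(\lambda,x)$ there are $g_1,g_2\in X$ with

$$\|g_i\|\le M(1+\|x\|),\qquad\langle g_i,y-x\rangle\le F_i(x,y)\ \ (y\in C),\qquad\langle g^\lambda,y-x\rangle\ge0\ \ (y\in C_k). \tag{7}$$

To see this, extend $F_i(x,\cdot)$ from the set in (ii) to a convex function $\phi_i$ on $X$ with the same Lipschitz constant. The point $x$ minimizes $\phi^\lambda$ on $C_k$ locally, hence globally. The subdifferential sum rule provides $g_i\in\partial\phi_i(x)$ satisfying the third inequality. The second holds near $x$ and extends to $C$ by convexity.

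Let $\Omega$ be the set of tuples $z=(\lambda,x,g_1,g_2,s_1,s_2,n)\in[0,1]\times X^3\times\mathbb R^3$ with

$$\|x\|\le n\le2R,\qquad\|g_i\|\le M(1+n),\qquad|s_i|\le Mn(1+n).$$

With the weak topology on $X$, this space is compact and metrizable. Let $G_k\subset\Omega$ consist of the tuples for which $(\lambda,x)\in\Gamma_k$, (7) holds, $s_i=\langle g_i,x\rangle$ and $n=\|x\|$.

Since $C_k$ is norm compact, $G_k$ is compact. It projects onto $\Gamma_k$ with convex fibres, so it is a continuum. After passing to a subsequence, the $G_k$ converge in the Hausdorff metric to a continuum $G_\infty$. This continuum meets both $\{\lambda=0\}$ and $\{\lambda=1\}$.

*Step 3: estimates.* Mark the coordinates of $z'$ by primes and define on $\Omega\times\Omega$

$$d(z,z')=\big(n^2+n'^2-2\langle x,x'\rangle\big)^{1/2},\qquad a_i(z,z')=s_i-\langle g_i,x'\rangle,$$

$$\sigma_i(z,z')=a_i(z,z')+a_i(z',z),\qquad\tau=\sigma_1-\sigma_2.$$

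These functions are separately continuous, and $|n-n'|\le d(z,z')$. On $\bigcup G_k$ we have $d=\|x-x'\|$ and $a_i=\langle g_i,x-x'\rangle$.

Use (2) and (7), and pass to the limit in one variable at a time. On $G_\infty$ this gives the triangle inequality for $d$, and

$$\max_i\sigma_i(z,z')\ge\alpha d(z,z')^2,\qquad|a_i(z,z')|\le M(1+n)\,d(z,z'). \tag{8}$$

The last inequality in (7) gives $s^\lambda\le\langle g^\lambda,y\rangle$ for all $z\in G_\infty$ and $y\in C'$. Taking $y=0$ and $y=x'$, we get $s^\lambda\le0$ and $a^\lambda(z,z')\le0$. In the same way $a^{\lambda'}(z',z)\le0$. Hence

$$\sigma^{\lambda'}(z,z')\le2M(1+n)\,d(z,z')\,|\lambda-\lambda'|. \tag{9}$$

By (8), (9) and symmetry,

$$\tau(z,z')=0\ \Longrightarrow\ d(z,z')\le\frac{2M}{\alpha}\big(1+\min\{n,n'\}\big)|\lambda-\lambda'|. \tag{10}$$

Let $z\in G_\infty$ with $n\le R$, and choose $z_k\in G_k$ converging to $z$. If $d(z,z)=0$, then $\|x\|=n$, so $x_k\to x$ in norm. It follows that $F^\lambda(x,\cdot)\ge0$ on $C'$. Since $\|x\|<2R$, convexity extends this inequality to $C$, and $x$ is a solution. Therefore

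$$d(z,z)>0\qquad\text{for all }z\in G_\infty\text{ with }n\le R. \tag{11}$$

For such $z$, (8) and (9) with $z'=z$ show that

$$\tau(z,z)>0\ \text{ if }\lambda=0,\qquad\tau(z,z)<0\ \text{ if }\lambda=1. \tag{12}$$

We also need a sign for tuples with large $n$. Put $h(z)=s_1-s_2$. By (i) and (ii), $F_i(0,x)\ge-M\|x\|$. Together with (2) and (7) this gives $\max_is_i\ge\alpha n^2-Mn$ on each $G_k$, hence on $G_\infty$. Since $s^\lambda\le0$, on $G_\infty\cap\{n\ge R_0\}$ we have

$$|h|\ge\alpha n^2/2,\qquad h>0\ \text{ if }\lambda=0,\qquad h<0\ \text{ if }\lambda=1. \tag{13}$$

Finally, the bounds defining $\Omega$ give

$$|\tau(z,z')-h(z')|\le6M(1+n)(1+n')\qquad\text{if }n\le n'. \tag{14}$$

*Step 4: the contradiction.* By (13), the subsets

$$E^+=\{\lambda=0\}\cup\{n\ge R,\ h>0\},\qquad E^-=\{\lambda=1\}\cup\{n\ge R,\ h<0\}$$

of $G_\infty$ are closed and disjoint, and together they cover $\{n>R\}$. Both are nonempty. Lemma 2.1(a) gives a continuum $G\subset G_\infty\cap\{n\le R\}$ meeting both. On $G$ define

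$$D(z,z')=\frac1L\left(\frac{d(z,z')}{1+R}+\left|\log\frac{1+n}{1+n'}\right|\right).$$

Condition (H1) follows from (11) and the triangle inequality for $d$. If $\tau(z,z')=0$, then by (10) each term in parentheses is at most $(2M/\alpha)|\lambda-\lambda'|$. Thus $0<D\le\frac45|\lambda-\lambda'|$, which gives (H2). Note also that for comparable points $D<1$, so the ratio $(1+n)/(1+n')$ lies between $e^{-L}$ and $e^L$.

Let $\epsilon$ be the sign from Theorem 2.4. We show that $\epsilon=1$. If $G$ meets $\{\lambda=0\}$, this follows from (12). Otherwise $G$ contains a point $v$ with $n=R$ and $h>0$.

The set $G$ is not contained in $\{n\ge R_0\}$. If it were, (13) would make $h$ positive on $G$, and $G$ would miss $E^-$. By Lemma 2.1(b), the component $K$ of $G\cap\{n\ge R_0\}$ containing $v$ therefore has a point with $n=R_0$. Moreover $h>0$ on $K$.

By Lemma 2.2(a), $K$ has minimal points $z,z'$ with $1+n\le r_1$ and $n'\ge r_2$. By (13), (14) and (6),

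$$\tau(z,z')\ge\alpha n'^2/2-6Mr_1(1+n')>0.$$

Theorem 2.4(ii) gives $\epsilon=1$. The same argument with $E^+$ and $E^-$ interchanged gives $\epsilon=-1$, a contradiction. □

**Remark 3.2.** Continuity and (ii) hold automatically when $F$ is Lipschitz on $C\times C$, which is the regularity assumed in [2]. By (3), the solution obtained solves some scalarized problem, although no scalarization need be quasimonotone.

## 4. Special case: vector variational inequalities

Let $f_1,f_2:C\to X$ and $F_i(x,y)=\langle f_i(x),y-x\rangle$. Theorem 3.1 and (3) give the following result.

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of a Hilbert space. If*

- ***(i):*** *$f_1,f_2$ are continuous and $\|f_i(x)\|\le M(1+\|x\|)$ on $C$ for some $M$,*
- ***(ii):*** *there is $\alpha>0$ such that $\max_i\langle f_i(x)-f_i(y),x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y\in C$,*

*then there are $x\in C$ and $\lambda\in[0,1]$ such that $\langle f^\lambda(x),y-x\rangle\ge0$ for all $y\in C$. In particular, $x$ solves $(VVI)$.*

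For affine operators on $\mathbb R^n$ this follows from Yuan's lemma [18], which supplies a strongly monotone combination $f^\lambda$. Example 1.1 shows that nonlinear operators need not have one.

A finite family of mappings is *contractive* if, for some $\kappa<1$, each pair of points is contracted with factor $\kappa$ by a member of the family. Stein [17] conjectured that, on a complete metric space, some composition of the members then has a fixed point. Austin [1] disproved this for two mappings and proved it for two commuting ones. Milićević [14] gave a counterexample on a compact space. For convex combinations in Hilbert spaces we get a positive result without commutativity.

**Corollary 4.2.** *Let $C$ be a nonempty closed convex subset of a Hilbert space. Let $T_1,T_2:C\to C$ be continuous mappings of at most linear growth which form a contractive family. Then $\lambda T_1+(1-\lambda)T_2$ has a fixed point for some $\lambda\in[0,1]$.*

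*Proof.* Apply Theorem 4.1 to $f_i=I-T_i$ with $\alpha=1-\kappa$, and take $y=T^\lambda x$. □

We now show that both exponents in Theorem 4.1 are optimal. The use of a shift to remove fixed points goes back to Kakutani [12]. Let $S$ be the right shift on $\ell^2$, let $e$ be the first basis vector, and let $\Pi_r$ be the metric projection onto the closed ball of radius $r$ about $0$. Then

$$\langle v-Sv,v\rangle=\tfrac12\|v-Sv\|^2\ge\tfrac12\langle v,e\rangle^2. \tag{15}$$

Solving coordinate by coordinate, we see that for $v\in\ell^2$ and $\theta,\beta\in\mathbb R$,

$$\theta v-Sv=\beta e\ \Longrightarrow\ \begin{cases}v=0,&\text{if }\beta=0,\\ |\theta|>1\ \text{ and }\ \|v\|^2=\beta^2/(\theta^2-1),&\text{if }\beta\ne0.\end{cases} \tag{16}$$

**Theorem 4.3.** *Let $\eta:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\eta(t)\to0$ as $t\to0$. Let $C=B\times B$, where $B$ is the closed unit ball of $\ell^2$. There are Lipschitz mappings $f_1,f_2:C\to\ell^2\times\ell^2$ such that*

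$$\max_i\langle f_i(x)-f_i(y),x-y\rangle\ge\eta(\|x-y\|)\,\|x-y\|^2\qquad\text{for distinct }x,y\in C,$$

*and $(VVI)$ has no solution.*

*Proof.* The operators can be multiplied by a constant, so we may assume that $\eta(3)\le\frac12$. Put $a(c)=c^2/6$. Choose a positive nondecreasing function $\mu$ on $(0,1]$ such that

$$\mu(c)\le a(c)/64,\qquad\eta(16\mu(c))\le a(c)/4.$$

Put $r(c)=\int_0^c\mu(s)\,ds$. For $(u,v)\in C$ write $c=1-\|u\|^2$, $a=a(c)$ and $r=r(c)$. For $\varepsilon\in[0,2]$ define

$$\varphi_\varepsilon(u)=u-Su+(\varepsilon-c)u-ce,$$

$$\psi_\varepsilon(u,v)=2v-Sv-(1+\varepsilon-c-2a)\,\Pi_rv-\tfrac a2(r-\|v\|)_+\,e.$$

Let $f_1=(\varphi_0,\psi_0)$ and $f_2=(\varphi_2,\psi_2)$. These mappings are Lipschitz, and their convex combinations are exactly the mappings $(\varphi_\varepsilon,\psi_\varepsilon)$.

*There is no solution.* By (3), a solution would satisfy

$$\varphi_\varepsilon(u)+\nu u=0,\qquad\psi_\varepsilon(u,v)+\nu'v=0$$

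for some $\varepsilon\in[0,2]$ and $\nu,\nu'\ge0$. Here $\nu=0$ if $\|u\|<1$, and $\nu'=0$ if $\|v\|<1$.

By (16), the first equation excludes $\|u\|=1$. Hence $c>0$ and $\nu=0$, and (16) gives

$$1+\varepsilon-c\ge\sqrt{1+c^2}\ge1+2a.$$

Thus $\theta=1-(\varepsilon-c-2a)$ lies in $[-1,1]$, and $0<r<1$. If $\|v\|<r$, the second equation reads $\theta v-Sv=\beta e$ with $\beta>0$. If $\|v\|\ge r$, it says that $Sv$ is a multiple of the nonzero vector $v$. Both cases contradict (16).

*The monotonicity inequality holds.* By (15), the derivative of $\varphi_\varepsilon$ satisfies

$$\langle\varphi_\varepsilon'(u)\xi,\xi\rangle\ge(\varepsilon-c)\|\xi\|^2+\tfrac12\big(\langle e,\xi\rangle+2\langle u,\xi\rangle\big)^2\ge(\varepsilon-c)\|\xi\|^2. \tag{17}$$

Take points $(u,v)$ and $(u',v')$ at distance $\delta>0$, with $\|u\|\le\|u'\|$. Let $c,a,r$ refer to $u$. Put

$$\sigma(\varepsilon)=\langle\varphi_\varepsilon(u)-\varphi_\varepsilon(u'),u-u'\rangle+\langle\psi_\varepsilon(u,v)-\psi_\varepsilon(u',v'),v-v'\rangle.$$

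Since $\sigma$ is affine, it suffices to find $\varepsilon\in[0,2]$ with $\sigma(\varepsilon)\ge\eta(\delta)\delta^2$.

Suppose first that $\delta\ge16r$. At both points, the last two terms of $\psi_2$ have total norm at most $4r$. By (15) and (17),

$$\sigma(2)\ge\delta^2-8r\delta\ge\delta^2/2\ge\eta(\delta)\delta^2.$$

Now suppose that $\delta<16r$. Then $c>0$ and $\delta<16\mu(c)\le a/4$. Take $\varepsilon=c+a$. On the segment $[u,u']$ we have $1-\|\cdot\|^2\le c+a/2$. By (17), $\varphi_\varepsilon$ is strongly monotone on this segment with constant $a/2$. The mapping

$$\psi_\varepsilon(u,\cdot)=(I-S)+\big(I-(1-a)\Pi_r\big)-\tfrac a2(r-\|\cdot\|)_+\,e$$

is also strongly monotone with constant $a/2$.

For fixed $\varepsilon$ and $v'$, the value of $\psi_\varepsilon$ depends on its first argument only through the parameter $1-\|\cdot\|^2$. On $[0,c]$ this dependence is Lipschitz with constant at most $(\frac53+3+\frac16+\frac1{12})\mu(c)<5\mu(c)$. Hence

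$$\|\psi_\varepsilon(u,v')-\psi_\varepsilon(u',v')\|\le10\mu(c)\|u-u'\|.$$

Combining these estimates gives

$$\sigma(\varepsilon)\ge\big(\tfrac a2-5\mu(c)\big)\delta^2\ge\tfrac a4\delta^2\ge\eta(\delta)\delta^2.\qquad\square$$

**Theorem 4.4.** *Let $\gamma>1$ and $C=[1,\infty)\times\ell^2$. There are mappings $f_1,f_2:C\to\mathbb R\times\ell^2$ such that*

- ***(i):*** *$f_1,f_2$ are Lipschitz on bounded sets and $\|f_i(x)\|\le M(1+\|x\|)^\gamma$ for some $M$,*
- ***(ii):*** *condition (ii) of Theorem 4.1 holds,*

*and $(VVI)$ has no solution.*

*Proof.* Put

$$b=\frac{\gamma-1}{\gamma+1},\qquad\rho=\frac1{4(\gamma+1)},\qquad r(t)=\rho t^{1-\gamma}.$$

For $(t,v)\in C$ and $\varepsilon\in[0,1]$ define

$$\varphi_\varepsilon(t)=\varepsilon t^\gamma-t,\qquad\psi_\varepsilon(t,v)=2v-Sv-\varepsilon t^{\gamma-1}\Pi_{r(t)}v-\tfrac b2(r(t)-\|v\|)_+\,e.$$

Let $f_1=(\varphi_0,\psi_0)$ and $f_2=(\varphi_1,\psi_1)$. Property (i) is immediate.

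By (3), a solution $(t,v)$ would solve the scalar problem for some $(\varphi_\varepsilon,\psi_\varepsilon)$. The first component forces $\varepsilon t^{\gamma-1}=1$, also when $t=1$. The second gives $\psi_\varepsilon(t,v)=0$. If $\|v\|<r(t)$, this reads $v-Sv=\beta e$ with $\beta>0$. Otherwise $Sv$ is a multiple of $v\ne0$. Both cases contradict (16).

To prove (ii), take $(t,v)$ and $(t',v')$ at distance $\delta$, with $t\le t'$. Let $\varepsilon=(1-b)t^{1-\gamma}$. On $[t,t']$ we have $\varphi_\varepsilon'\ge\gamma(1-b)-1=b$. As in the previous proof, $\psi_\varepsilon(t,\cdot)$ is strongly monotone with constant $b/2$.

The functions $s\mapsto r(s)$ and $s\mapsto s^{\gamma-1}\Pi_{r(s)}v'=\Pi_\rho(s^{\gamma-1}v')$ are Lipschitz on $[1,\infty)$ with constant $(\gamma-1)\rho=b/4$. Hence $\psi_\varepsilon(\cdot,v')$ is Lipschitz with constant $b/2$. It follows that

$$\big(\varphi_\varepsilon(t)-\varphi_\varepsilon(t')\big)(t-t')+\langle\psi_\varepsilon(t,v)-\psi_\varepsilon(t',v'),v-v'\rangle\ge\tfrac b2\delta^2-\tfrac b2|t-t'|\,\|v-v'\|\ge\tfrac b4\delta^2.$$

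The left-hand side is affine in $\varepsilon$, so (ii) holds with $\alpha=b/4$. □

**Remark 4.5.** Let $p\ge2$, and replace $\|x-y\|^2$ in (1) by $\|x-y\|^p$. By Theorems 4.1 and 4.3, the resulting condition guarantees solvability of all Lipschitz bicriteria $(VVI)$ on nonempty bounded closed convex subsets of Hilbert spaces if and only if $p=2$. Under monotonicity of every criterion, as in the classical theory [4, 8], no such restriction arises.
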